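# On a Short Proof of the Effective Conductance Criterion for Graph Laplacian Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Song, Hill and Liu showed that the Laplacian of a connected signed graph is positive semi-definite with a simple zero eigenvalue exactly when certain effective conductances between node sets are positive. This paper gives a short, self-contained proof of their theorem in full. Both directions follow from one identity, which is verified by a single block multiplication. Repeated use of the identity writes the Laplacian quadratic form in terms of squares whose coefficients are the conductances in question. The proof needs no pseudoinverse, optimization problem, determinant or inertia formula. The same expansion also counts the negative eigenvalues.

**Index Terms**—effective conductance, signed graph, Laplacian matrix, sum of squares

## I. Introduction

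Effective resistance and its reciprocal, effective conductance, summarize a resistive network as seen from two terminals. For positive edge weights, their links to energy, random walks and graph distance are classical [1], [2].

Once negative weights are allowed, the Laplacian need not be positive semi-definite (PSD) with a simple zero eigenvalue. This property governs consensus and the small-disturbance angle stability of power networks, and several tests for it are known. Zelazo and Bürger [3] used effective resistance to treat one negative edge, or several in restricted positions. Chen *et al.* [4], [5] gave matrix conditions for arbitrary signed graphs and described the inertia through Kron reduction and multiport networks. Bronski and DeVille [6] bounded the inertia using only the topology and the edge signs.

Song, Hill and Liu [7, Theorem 6 and Corollary 2] obtained a test made of scalar inequalities, using effective conductances between sets of nodes. They derive necessity from an energy minimization theorem, proved with the Moore–Penrose inverse and the KKT conditions. For sufficiency, they pass to a Kron-reduced graph by the inertia and quotient formulas for Schur complements. They then prove a nonsingularity statement by contradiction, relate the conductances to leading principal minors by cofactors, and apply Sylvester's criterion. We are not aware of another published proof.

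The criterion is theirs. This paper contributes the following.

1) A direct proof replaces both of these chains of argument with one elementary identity.

2) The proof yields the number of negative eigenvalues, as well as an order of testing in which no singular matrix has to be inverted.

The ingredients are classical. The potential used below appears in [7, Theorem 1], and its orthogonality property is the usual step in proving the Dirichlet principle (see [1] for energy arguments of this kind). Removing one square at a time is Lagrange's reduction of a quadratic form. For positive weights, the same decomposition underlies the Markov property of the discrete Gaussian free field and a product formula for the Laplacian determinant [8, Sections 1.3–1.4]. The point here is that the orthogonality holds for weights of either sign, so it can be used to establish definiteness.

Section II fixes the notation, and Section III gives the identity. Section IV proves the criterion and illustrates it. Section V concludes.

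## II. Background and Problem Setup

### A. Preliminaries and notations

As in [7], let $\mathcal G$ be a connected undirected graph with node set $\mathcal V$, $|\mathcal V|=n$, and edge set $\mathcal E$. Every edge $(i,j)$ carries a nonzero real weight $w_{ij}$. Write $\mathcal V_-$ for the set of endpoints of negative edges. The Laplacian $L$ is the symmetric matrix with quadratic form, or *energy*,

$$
Q(x)=x^TLx=\sum_{(i,j)\in\mathcal E}w_{ij}(x_i-x_j)^2. \tag{1}
$$

A vector is *constant* if it is a multiple of the all-ones vector $\mathbf 1$. We have $L\mathbf 1=0$, and adding a constant vector to $x$ leaves $Q(x)$ unchanged. The quadratic form of a PSD matrix vanishes exactly on its kernel. Hence $L$ is PSD with a simple zero eigenvalue if and only if

$$
Q(x)>0\quad\text{for every nonconstant }x\in\mathbb R^n. \tag{2}
$$

The principal submatrix of $L$ on a set $\mathcal V_c$ is written $L_{cc}$, and likewise for other subscripts. It is positive definite, written $L_{cc}\succ0$, exactly when $Q$ is positive on all nonzero vectors that vanish outside $\mathcal V_c$. An empty matrix counts as nonsingular and positive definite, and terms containing it are zero.

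### B. Effective conductance between sets: a brief review

Let $\mathcal V_a,\mathcal V_b$ be disjoint nonempty node sets, and let $\mathcal V_c$ contain all other nodes. Listing $\mathcal V_a\cup\mathcal V_b$ first, write

$$
L=\begin{bmatrix}A&B\\B^T&L_{cc}\end{bmatrix}.
$$

Let $u$ be the vector indexed by $\mathcal V_a\cup\mathcal V_b$ that equals $1$ on $\mathcal V_a$ and $0$ on $\mathcal V_b$.

**Definition 1 (Effective Conductance [7]).** When $L_{cc}$ is nonsingular, set

$$
g_{\rm eff}(\mathcal V_a,\mathcal V_b)=u^T(A-BL_{cc}^{-1}B^T)u. \tag{3}
$$

Nonsingularity of these blocks is a standing assumption in [7]. We need it only for the conductances actually mentioned, so "$g_{\rm eff}>0$" will mean that the conductance is defined and positive.

**Definition 2 (Sequential Inclusion [7]).** A sequential inclusion of a set $\mathcal S$ with $m$ elements is a chain $\mathcal S^1\subset\cdots\subset\mathcal S^m=\mathcal S$ with $|\mathcal S^k|=k$.

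For $\mathcal S\subseteq\mathcal V$, we call such a chain *positive* if

$$
g_{\rm eff}(\mathcal S^{k+1}\setminus\mathcal S^k,\ \mathcal S^k)>0,\qquad k=1,\dots,m-1.
$$

The condition is vacuous when $m\le1$.

## III. Splitting the Energy

In the setting of Definition 1, define the *unit potential* of the pair $(\mathcal V_a,\mathcal V_b)$ by

$$
h=\begin{bmatrix}u\\-L_{cc}^{-1}B^Tu\end{bmatrix}.
$$

It equals $1$ on $\mathcal V_a$ and $0$ on $\mathcal V_b$.

**Lemma 1 (Energy Splitting).** For every $t\in\mathbb R$ and every $y\in\mathbb R^n$ that vanishes on $\mathcal V_a\cup\mathcal V_b$,

$$
Q(th+y)=g_{\rm eff}(\mathcal V_a,\mathcal V_b)\,t^2+Q(y). \tag{4}
$$

*Proof:* Block multiplication gives

$$
Lh=\begin{bmatrix}(A-BL_{cc}^{-1}B^T)u\\0\end{bmatrix}.
$$

Thus $h^TLh=g_{\rm eff}(\mathcal V_a,\mathcal V_b)$ and $y^TLh=0$. Expanding $Q(th+y)$ gives (4). ∎

**Remark 1.** In circuit terms, $h$ draws external current only at the terminals $\mathcal V_a\cup\mathcal V_b$, where $y$ has zero voltage. The two dissipated powers therefore add, whatever the signs of the weights.

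## IV. Deriving Graph Laplacian Definiteness from Energy Splitting

### A. The criterion and its proof

Statements (a)–(c) below form Theorem 6 of [7], and statement (d) is the condition in Corollary 2 of [7].

**Theorem 1 (Definiteness Criterion of Song, Hill and Liu).** For a connected signed graph, each of the following implies the others.

- **(a)** $L$ is PSD and its zero eigenvalue is simple.
- **(b)** $\mathcal V_-$ has a positive sequential inclusion.
- **(c)** For some $\mathcal V_o\subset\mathcal V$ with $L_{oo}\succ0$, the set $\mathcal V_r=\mathcal V\setminus\mathcal V_o$ has a positive sequential inclusion.
- **(d)** $g_{\rm eff}(\mathcal V_a,\mathcal V_b)>0$ for all disjoint nonempty $\mathcal V_a,\mathcal V_b\subset\mathcal V$.

*Proof:* (a)⇒(d). A nonzero vector that vanishes outside $\mathcal V_c$ is nonconstant. So (2) gives $L_{cc}\succ0$, and the conductance is defined. The unit potential $h$ is also nonconstant, so $g_{\rm eff}(\mathcal V_a,\mathcal V_b)=Q(h)>0$ by (4) and (2).

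(d)⇒(b). Any sequential inclusion of $\mathcal V_-$ will do.

(b)⇒(c). Take $\mathcal V_r=\mathcal V_-$, or any single node if $\mathcal V_-$ is empty. If $y$ vanishes on $\mathcal V_r$, it is zero at both ends of every negative edge, so $Q(y)\ge0$ by (1). Equality forces $y_i=y_j$ on the positive edges as well, and then $y=0$ by connectedness. Hence $L_{oo}\succ0$.

(c)⇒(a). The set $\mathcal V_r$ is nonempty because $L$ is singular. Number the nodes so that the given chain is $\mathcal V_r^k=\{1,\dots,k\}$, $k=1,\dots,m$. For $k<m$, let $g_k$ and $h^k$ be the effective conductance and unit potential of the pair $(\{k+1\},\{1,\dots,k\})$.

Given $x\in\mathbb R^n$, clear its first $m$ entries one at a time:

$$
x^1=x-x_1\mathbf 1,\qquad x^{k+1}=x^k-t_kh^k\quad(k=1,\dots,m-1), \tag{5}
$$

where $t_k$ is entry $k+1$ of $x^k$. Since $h^k$ is $0$ on $\{1,\dots,k\}$ and $1$ at node $k+1$, induction shows that $x^k$ vanishes on $\{1,\dots,k\}$ for every $k\le m$. Lemma 1 therefore gives $Q(x^k)=g_kt_k^2+Q(x^{k+1})$. Adding these equations and using $Q(x)=Q(x^1)$, we obtain

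$$
Q(x)=\sum_{k=1}^{m-1}g_kt_k^2+z^TL_{oo}z, \tag{6}
$$

where $z$ is the restriction of $x^m$ to $\mathcal V_o$. By (c), the right side is positive unless $z=0$ and all $t_k=0$. In that case $x^1=x^m=0$, so $x$ is constant. This is (2). ∎

**Remark 2.** One could also shorten the sufficiency argument of [7] while keeping determinants. Schur's determinant formula identifies each $g_k$ as a ratio of consecutive principal minors, and Sylvester's criterion [9] then applies. That route leaves the work to Sylvester's criterion, whose proof needs its own elimination or interlacing argument. Recursion (5) carries out the elimination directly, so neither result is needed.

### B. By-products of the proof

Nothing in this subsection is needed for Theorem 1. Suppose that $\mathcal V_-=\{1,\dots,m\}$ is nonempty, with its nodes numbered in any order. Take $\mathcal V_r=\mathcal V_-$ and keep the notation $g_k$. The argument for (b)⇒(c) shows that $L_{oo}\succ0$, with no condition on the $g_k$.

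**Corollary 1 (Negative Eigenvalues & Negative Conductances).** If $g_1,\dots,g_{m-1}$ are all defined, then the number of negative eigenvalues of $L$, counted with multiplicity, equals the number of indices $k$ with $g_k<0$.

*Proof:* The derivation of (6) did not use the signs of the $g_k$. The linear map $x\mapsto(x_1,t_1,\dots,t_{m-1},z)$ from $\mathbb R^n$ to $\mathbb R^n$ is invertible, because $x=x_1\mathbf 1+\sum_kt_kh^k+x^m$ and $z$ determines $x^m$. By (6), $L$ is congruent to $\operatorname{diag}(0,g_1,\dots,g_{m-1})\oplus L_{oo}$. Congruent real symmetric matrices have equally many negative eigenvalues (Sylvester's law of inertia [9]), and $L_{oo}$ has none. ∎

This is a scalar counterpart of the matrix descriptions of inertia in [5].

**Remark 3.** The algorithm in [7] tests $g_1,g_2,\dots$ in turn and relies on the standing nonsingularity assumption. The reverse order needs no such assumption. Suppose that $g_j>0$ for $k<j<m$. Starting (5) at $x^{k+1}$ shows that $Q$ is positive on all nonzero vectors that vanish on $\{1,\dots,k+1\}$. The block inverted in $g_k$ is therefore positive definite. So the reversed test either reaches a well-defined $g_k\le0$, which rules out (d) and hence (a), or it confirms (b).

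### C. An illustrative example

Join node 4 to nodes 1, 2 and 3 by edges of weight $1$, and add the edges $(1,2)$ and $(1,3)$ with weight $-s$, where $s>0$. Then $\mathcal V_-=\{1,2,3\}$. For $s\ne2/3$,

$$
g_1=\frac{(1-s)(1-3s)}{2-3s},\qquad g_2=\frac23-s.
$$

After shifting $x$ so that $x_1=0$, expansion (6) reads

$$
Q(x)=g_1x_2^2+g_2\Big(x_3-\frac{x_2}{2-3s}\Big)^2+3\Big(x_4-\frac{x_2+x_3}{3}\Big)^2.
$$

Both conductances are positive exactly when $s<1/3$. One is negative for $1/3<s<1$ with $s\neq 2/3$, and both are negative for $s>1$. This agrees with the eigenvalues of $L$, which are $0$, $4$, $1-s$ and $1-3s$. At $s=2/3$ the conductance $g_1$ is undefined, but the reversed test stops correctly at $g_2=0$.

## V. Conclusion

The definiteness criterion of [7] has been derived from the single identity (4). Necessity holds because an effective conductance is the energy of a nonconstant potential. Sufficiency holds because the conductances along a sequential inclusion are the coefficients of the squares in (6). The same expansion counts the negative eigenvalues and gives a test that needs no nonsingularity assumption.
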